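# SMOOTHING COMPRESSES HARD STRUCTURED INFERENCE ONLY BELOW THE ENTROPY SCALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smoothed inference network that tracks a hard value function along every score ray is no smaller than a hard min-plus network. We ask how large the scores must be before this barrier applies. Up to polynomial changes in size, the answer is temperature times entropy. Suppose a network $C$ with gate temperatures at most $\beta$ approximates inference over a relation $\mathcal R$ within $t/10$ for scores in $[-t,t]$. We prove that the exact hard size satisfies $S_{\min}(\mathcal R)\le (2|C|)^{O(1+\beta\log|\mathcal R|/t)}$, whatever the depth, sharing, or constants of $C$. The exponent is optimal up to a constant factor at every scale, and the matching networks have zero error on the whole score box. In particular, $O(n^3)$ gates can reproduce on a box a layer for which hard networks need $2^{\Omega(n)}$. Two cases resist compression earlier. Networks with a single temperature save at most polynomially once $t\ge14\beta$. A $q$-ary linear code of interface dimension $\rho$ needs size $q^\rho/4$ once $t\ge10\beta\log(4qn)$.

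## 1 Introduction

An inference layer for a relation $\mathcal R\subseteq\Sigma^X$ on $n$ coordinates returns the cost of the cheapest feasible word,

$$\Phi_{\mathcal R}(u)=\min_{r\in\mathcal R}\sum_{i\in X}u_{i,r_i}.\tag{1}$$

Differentiable dynamic programming evaluates such layers with softmin or another regularized minimum (Mensch & Blondel, 2018). Anonymous (2026) proves that this saves no gates if the error is $o(t)$ along every score ray $tu$. The finite-scale form of that theorem begins at a scale proportional to a budget $E(C)$, which has no bound in terms of size and temperature. It therefore leaves open what a network can do when the score range is fixed first. We ask: **at which score scale does the hard barrier begin?**

Fix the range $[-t,t]$, the tolerance $t/10$, and a cap $\beta$ on gate temperatures. Let $S_{\min}(\mathcal R)$ be the least size of an exact hard network. For $n\ge2$, we prove that every network meeting these requirements satisfies

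$$\log|C|=\Omega\big(\log n+\min\{1,\tau\}\log S_{\min}(\mathcal R)\big),\qquad \tau:=\frac{t}{\beta\log|\mathcal R|}.\tag{2}$$

We also construct relations for which (2) is tight for all $t$ and $\beta$ at once.

The main tool is a *tangent parse*: a random parse of the network, sampled from its gate weights at one score vector. Its exponential moments bound the network at every other score vector. We cut the parse into pieces and use them as the rules of a hard dynamic program. Each cut costs $O(\beta\log|C|)$ in accuracy, so we can afford $m\approx t/(\beta\log|C|)$ cuts. With suitable cuts, each piece has only about $|\mathcal R|^{1/m}$ alternatives to enumerate.

These results have three consequences. First, on the unit box over a fixed alphabet, the critical temperature is $1/n$. At temperature $O(1/n)$ smoothing saves at most polynomially, whereas at temperature $n^{\gamma-1}$ it can reduce $2^{\Omega(n^\gamma)}$ gates to $O(n^3)$, for every fixed $0<\gamma\le1$. Second, for $t\ge14\beta$, superpolynomial compression by softmin networks requires unequal temperatures. Third, the scale is controlled by the curvature of the regularizer. A bound on the distance between a gate and the hard minimum is not enough.

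Linear codes appear on both sides. The relations attaining (2) are built from a nested pair of codes. For a single code, however, the $q^\rho$ barrier of Anonymous (2026) holds within a factor of four from scale $O(\beta\log(qn))$ onward.

## 2 Hard Inference Layers on a Score Box

Let $|X|=n$, $|\Sigma|=q\ge2$, and $\mathcal R\neq\varnothing$. Logarithms are natural. A *network* is a finite DAG of literals $u_{i,a}$, real constants, binary $+$ gates, and binary *choice gates* $\psi_g:\mathbb R^2\to\mathbb R$. Its size $|C|$ counts literals and gates, and $C_v$ is the function at node $v$. The network is *pure* if every choice gate is $\min$. We write $S_{\min}(\mathcal R)$ for the least size of a pure network equal to $\Phi_{\mathcal R}$ on $\mathbb R^{X\times\Sigma}$.

Put $B_t=[-t,t]^{X\times\Sigma}$ for $t>0$. A network is *$t$-accurate* if

$$|C(u)-\Phi_{\mathcal R}(u)|\le t/10\qquad(u\in B_t).\tag{3}$$

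Such a network reads a literal of every coordinate, so $|C|\ge n$.

A *parse* from a node follows one input of each choice gate and both inputs of each $+$ gate, with shared nodes unrolled into a tree. Its *exponent* $\alpha\in\mathbb Z_{\ge0}^{X\times\Sigma}$ counts its literals. Let $\chi_r$ be the one-hot vector of a word $r$, and put $d_{\mathcal R}(\alpha)=\min_{r\in\mathcal R}\|\alpha-\chi_r\|_1$.

**Lemma 1.** *For every $\alpha\in\mathbb Z_{\ge0}^{X\times\Sigma}$ there is $u\in B_t$ with $\Phi_{\mathcal R}(u)-\langle\alpha,u\rangle=t\,d_{\mathcal R}(\alpha)$.*

*Proof.* Set $u_j=t$ where $\alpha_j=0$ and $u_j=-t$ elsewhere. Then $\langle\chi_r-\alpha,u\rangle=t\|\chi_r-\alpha\|_1$ for every $r$. □

Restricting the scores does not by itself make exact hard inference cheaper.

**Lemma 2.** *A pure network equal to $\Phi_{\mathcal R}$ on some $B_t$ has size at least $S_{\min}(\mathcal R)$.*

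*Proof.* At each $\min$ gate whose inputs differ at $u=0$, keep only the smaller input. Then set all constants to zero. By induction, the new node $v$ computes $C_v(u)-C_v(0)$ near the origin. The new output and $\Phi_{\mathcal R}$ are positively homogeneous and agree near the origin, hence everywhere. □

## 3 Bounded Temperatures and the Tangent Parse

### 3.1 Gates of bounded temperature

**Definition 3.** *A gate $\psi$ has* temperature at most $\beta>0$ *if for every $(a,b)$ there is a weight $p\in[0,1]$ such that*

$$\psi(a+x,b+y)\le\psi(a,b)-\beta\log\big(pe^{-x/\beta}+(1-p)e^{-y/\beta}\big)\qquad(x,y\in\mathbb R).\tag{4}$$

*A network has temperature at most $\beta$ if all its choice gates do.*

**Proposition 4.** *The following gates have temperature at most $\beta$.*

1. *The hard minimum, and $\operatorname{softmin}_\gamma(a,b)=-\gamma\log(e^{-a/\gamma}+e^{-b/\gamma})$ for $0<\gamma\le\beta$.*
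2. *The operator $\min_\Omega(a,b)=\min_{p\in[0,1]}\{pa+(1-p)b+\Omega(p)\}$, if $\Omega$ is continuous on $[0,1]$, is $C^2$ on $(0,1)$, and satisfies $p(1-p)\Omega''(p)\le\beta$.*

The squared-$\ell_2$ regularizer $\frac\gamma2(p^2+(1-p)^2)$ thus gives temperature at most $\gamma/2$. Different gates may use different operators and temperatures.

Replacing each $C_v(u)$ by $C_v(\beta u)/\beta$ changes $(\beta,t)$ to $(1,t/\beta)$. We take $\beta=1$ in Section 3.2 and in all proofs about networks of bounded temperature.

### 3.2 The tangent parse

Fix a score vector $\bar u$, and give each choice gate a weight $p$ satisfying (4) at its input values. The *tangent parse* at $\bar u$ follows the first input with probability $p$, independently at every occurrence of every choice gate.

We may also stop the parse at a set $W$ of nodes. Their occurrences become *holes*, which are neither expanded nor counted in the exponent.

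**Lemma 5.** *Put $\Delta_v=C_v(\bar u+h)-C_v(\bar u)$. Let the tangent parse from $v$, stopped at $W$, have exponent $\alpha$ and $N_w$ holes at each $w\in W$. For every $h$,*

$$e^{-\Delta_v}\ge\mathbb E\exp\Big(-\langle\alpha,h\rangle-\sum_{w\in W}N_w\Delta_w\Big).\tag{5}$$

*Proof.* Equality holds at holes, literals, and constants. At a $+$ gate both sides multiply, by independence. At a choice gate with inputs $a,b$, inequality (4) reads $e^{-\Delta_v}\ge pe^{-\Delta_a}+(1-p)e^{-\Delta_b}$. Induct along the DAG. □

For $r\in\mathcal R$, let $u^r$ equal $-t/2$ on the literals of $r$ and $t/2$ elsewhere. Let $\hat\alpha^r_v$ be an integer vector nearest to the mean exponent of the tangent parse from $v$ at $u^r$. An output parse is *good for $r$* if its exponent is $\chi_r$ and the subparse at every occurrence of every node $v$ has exponent $\hat\alpha^r_v$.

**Lemma 6.** *If $C$ is $t$-accurate and $t\ge14$, the tangent parse at $u^r$ is good with probability at least $1-27e^{-3t/10}\ge1/2$.*

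The bound is independent of the size, depth, and dimension of the network.

### 3.3 Transfer at finite scale

**Theorem 7.** *There is an absolute constant $K$ such that every $t$-accurate network $C$ of temperature at most $\beta$ satisfies*

$$S_{\min}(\mathcal R)\le K\,(2|C|)^{5+72\beta\log|\mathcal R|/t}.\tag{6}$$

Together with $|C|\ge n$, this gives (2). In particular, every superpolynomial min-plus lower bound survives smoothing on a box of radius $\beta\log|\mathcal R|\le\beta n\log q$.

**Proof chain.** A piece of a good parse gives an inequality between the functions at its boundary nodes. By Lemma 5, this inequality holds on the whole box and loses only the logarithm of the piece's inverse probability. Pieces from different words can therefore be joined. By Lemma 1, every combination of total cost below $4t/5$ is feasible. The numbers of cheap alternatives for the individual pieces thus have product at most $|\mathcal R|$, and a greedy choice of cuts makes each number small. A counter for the rounded cost then gives a pure network. Appendix A contains the full proof.

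**Corollary 8.** *Suppose every choice gate of a $t$-accurate network is $\operatorname{softmin}_\beta$, with the same $\beta\le t/14$. Then $S_{\min}(\mathcal R)\le K(2|C|)^{23}$.*

*Proof.* Here $e^{-C(u)}=\sum_\alpha c_\alpha e^{-\langle\alpha,u\rangle}$ with $c_\alpha\ge0$. The tangent parse at $u$ has exponent $\alpha$ with probability $c_\alpha e^{C(u)-\langle\alpha,u\rangle}$. Lemma 6 and (3) give $c_{\chi_r}\ge\frac12e^{-t/10}$ for every $r\in\mathcal R$. Also $\sum_\alpha c_\alpha=e^{-C(0)}\le e^{t/10}$. Hence $\log|\mathcal R|\le t/5+\log2\le t/4$, and (6) applies. □

### 3.4 Why the class is defined by temperature

The ray theorem of Anonymous (2026) covers every gate within a bounded distance $\varepsilon$ of $\min$. One such gate is

$$\psi_\varepsilon(a,b)=\min\{(a+b)/2,\ a+\varepsilon,\ b+\varepsilon\},$$

whose regularizer $\Omega(p)=\varepsilon|2p-1|$ has a kink. Theorem 7 fails if $\beta$ is replaced by $\varepsilon$.

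**Proposition 9.** *There are binary relations with $S_{\min}=2^{\Omega(n)}$ that, for all $t\ge\varepsilon>0$, have $t$-accurate networks of size $(nt/\varepsilon)^{O(1)}$ with choice gates $\min$ and $\psi_\varepsilon$.*

## 4 Locating the Threshold: Linear Codes

### 4.1 A single code

For a linear code $\mathcal C\le\mathbb F_q^X$, let $\mathcal C_L$ be the subcode supported on $L\subseteq X$, and put

$$\lambda_{\mathcal C}(L)=\dim\mathcal C-\dim\mathcal C_L-\dim\mathcal C_{X\setminus L}.$$

A branch tree has leaf set $X$ and internal degree three. The *interface dimension* $\rho$ is the minimum, over branch trees, of the largest $\lambda_{\mathcal C}$ across an edge (Kashyap, 2009; Anonymous, 2026).

**Theorem 10.** *Let $C$ be $t$-accurate for $\mathcal C$, with temperature at most $\beta\le t/14$. Then*

$$|C|\ge\tfrac14\,q^{\rho\min\{1,\ t/(10\beta\log(4qn))\}}.\tag{7}$$

*If $t\ge10\beta\log(4nq^{\rho+1})$, then $|C|\ge q^\rho$.*

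The proof, in Appendix B, replaces a rectangle cover by a weighted cover. A node may now serve several cosets, but its weight on each decays exponentially with the distance of a crossed word from the code.

Grid cycle codes have $\rho=\Theta(\sqrt n)$ (Anonymous, 2026, Proposition 15). Their $2^{\Omega(\sqrt n)}$ barrier therefore holds from scale $10\beta\log(8n)$ onward, and a $2^{\Omega(\sqrt n/\log n)}$ barrier holds at scale $14\beta$.

### 4.2 Nested codes and the matching family

Split $n=k\ell$ binary coordinates into $\ell$ blocks of length $k$. Throughout, $\ell\ge200$ and $k$ exceeds an absolute constant. For an inner code $\mathcal C_0\le\mathbb F_2^k$, put $\mathcal C=\mathcal C_0^\ell$. A block of a word is *bad* if it lies outside $\mathcal C_0$.

**Lemma 11.** *There are linear codes $\mathcal C_0$ and $\mathcal D\supseteq\mathcal C$ such that:*

1. *$\lambda_{\mathcal C_0}(L)\ge k/10$ whenever $k/4\le|L|\le3k/4$;*
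2. *$\mathcal D$ has codimension at most $n/40$ and contains no word of weight one;*
3. *every word in $\mathcal D\setminus\mathcal C$ has at least $J:=\ell/100$ bad blocks.*

Define

$$\mathcal R_{k,\ell}=\mathcal C\cup(\mathbb F_2^n\setminus\mathcal D).\tag{8}$$

This relation has at least $2^{n-1}$ words. A forbidden word is one flip from feasibility, yet it is bad in many blocks. A weak test in each block can therefore collect the full penalty.

**Theorem 12.** *The relation $\mathcal R=\mathcal R_{k,\ell}$ satisfies*

$$2^{k/3840}\le S_{\min}(\mathcal R)\le O(n^2+n2^k).\tag{9}$$

*For all $t,\beta>0$, a network with choice gates $\min$ and $\operatorname{softmin}_\beta$ computes $\Phi_{\mathcal R}$ exactly on $B_t$ with size*

$$O\big(n^3e^{400t/(\beta\ell)}\big).\tag{10}$$

*Proof of the upper bounds.* A nonempty fibre of a linear map $\mathbb F_2^j\to V$ has a pure network of size $O(j|V|)$: use the trellis whose states are partial sums. Minimizing over a violated parity check computes $\Phi_{\mathbb F_2^n\setminus\mathcal D}$ with size $O(n^2)$. One trellis per block computes $\Phi_{\mathcal C}$. This proves the upper bound in (9).

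For (10), put $\delta=1/(1+e^{2t/J})$, and let $Q$ be the least power of two with $Q\ge k/\delta$. Let $H$ be a parity-check matrix of $\mathcal C_0$ with at most $k$ rows. For $y\in\mathbb F_Q$ define

$$\mathcal K_y=\Big\{x\in\mathbb F_2^k:\sum_i(Hx)_i\,y^{i-1}=0\Big\}.$$

Each $\mathcal K_y$ contains $\mathcal C_0$ and has a trellis of size $O(kQ)$. A word outside $\mathcal C_0$ gives a nonzero polynomial of degree below $k$, so it belongs to at most $\delta Q$ of these codes. With $u^{(j)}$ the scores of block $j$, set

$$T_j=-\log\Big(\frac1Q\sum_y e^{-\Phi_{\mathcal K_y}(u^{(j)})}\Big),\qquad C=\min\Big\{\Phi_{\mathbb F_2^n\setminus\mathcal D},\ \sum_{j=1}^\ell T_j\Big\}.\tag{11}$$

Each $T_j$ is a tree of softmin gates plus a constant. The total size is $O(n^2+nQ^2)$, and $Q\le4ke^{200t/\ell}$ gives (10).

It remains to prove exactness. Since $T_j\le\Phi_{\mathcal C_0}(u^{(j)})$, we have $C\le\Phi_{\mathcal R}$. Fix $u\in B_t$ and a coordinatewise cheapest word $x$. Let $b_j$ be its cost on block $j$, and put $b=\sum_jb_j$. Then $T_j\ge b_j$ and $C\ge b$. This settles the case $x\in\mathcal R$.

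Otherwise $x\in\mathcal D\setminus\mathcal C$. Let $\sigma=\min_i|u_{i,0}-u_{i,1}|\le2t$. Flipping any one coordinate leaves $\mathcal D$, so $\Phi_{\mathcal R}(u)=b+\sigma$. Put $z=e^{-\sigma/J}$. Since $J\ge2$ and $\delta\le z/(1+z)$, every bad block of $x$ satisfies

$$e^{-(T_j-b_j)}\le\delta+(1-\delta)e^{-\sigma}\le z^2+\delta(1-z^2)\le z.$$

Thus at least $J$ blocks have $T_j-b_j\ge\sigma/J$. Both arguments of the minimum in (11) are then at least $b+\sigma$, as required. □

Appendix C proves Lemma 11 and the lower bound in (9). By Lemma 2, that lower bound also applies to pure networks that are exact only on $B_t$. The saving is therefore due to the softmin gates.

**Corollary 13.** *Let $\ell\le2^k$, and let $S_{\beta,t}$ be the least size of a $t$-accurate network for $\mathcal R_{k,\ell}$ of temperature at most $\beta$. Uniformly in $k,\ell,t,\beta$,*

$$\log S_{\beta,t}=\Theta\big(\log n+\min\{1,\tau\}\log S_{\min}\big).$$

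*The same estimate holds if zero error on $B_t$ is required.*

*Proof.* The lower bound is (2). Here $\log S_{\min}=\Theta(k)$ and $t/(\beta\ell)=\Theta(k\tau)$. Use (10) when $\tau\le1$ and an optimal pure network otherwise. □

Taking $\ell=200$ and $t=\beta$ gives size $O(n^3)$ against $2^{\Omega(n)}$. Taking $k=\Theta(n^\gamma)$, $t=1$, and $\beta=n^{\gamma-1}$ gives size $O(n^3)$ against $2^{\Omega(n^\gamma)}$.

## 5 Related Work

The closest work is Anonymous (2026), from which we take the network model, the code setting, and cross-substitution of parses. Its theorem fixes a network and lets the scores grow. Our networks are exact on a prescribed box, so the two results are compatible. Exact min-plus lower bounds of the kind transferred by Theorem 7 go back to Jerrum & Snir (1982). Jukna & Seiwert (2020) study multiplicative approximation by hard circuits. A recent preprint (arXiv:2612.44607) extracts exact dynamic programs from approximate graph networks. We have seen only an excerpt and make no quantitative comparison.

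Hertrich & Stargalla (2026) prove exact lower bounds for tropical circuits with positive scalar gates, and they ask whether such gates ever help for 0/1 problems. The averaged network in the proof of Proposition 9 is incidentally an example in which they do. Approximation bounds for compiled representations of codes (de Colnet & Mengel, 2020) measure error on Boolean assignments, whereas (3) measures error of the value function.

Several ingredients are classical. Proposition 4 compares a regularizer with entropy as in the theory of mixable losses (van Erven et al., 2012). Cutting parses follows Hyafil (1979) and Borodin et al. (1993). Rectangle bounds for codes and decomposable circuits appear in Ďuriš et al. (2004) and Bova et al. (2016). The tests $\mathcal K_y$ are polynomial fingerprints, and Ablayev & Karpinski (1996) used fingerprinting to shrink read-once programs. Protecting block syndromes by an outer code is the idea behind error-locating codes (Wolf & Elspas, 1963). Our contribution is the tradeoff (2), its attainment with zero error, and the earlier barriers of Corollary 8 and Theorem 10.

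## 6 Discussion: Scope and Open Ranges

**Size and tolerance.** Theorem 7 loses a polynomial in size, while the ray theorem loses nothing. We have not optimized its constants. The tolerance $t/10$ resolves the score of a single symbol, which is the right order for a general transfer. Indeed, on $B_t$ the function $\Phi_{\mathcal R_{k,\ell}}$ is within $2t$ of the unconstrained minimum, which has linear size.

**Relations and temperatures.** The scale $\beta\log|\mathcal R|$ is a worst-case threshold. The relations attaining it are dense and were designed for the purpose, and Theorem 10 shows that other relations can become hard much earlier. We do not determine whether the logarithm in (7) is necessary. That theorem also makes no claim for $t<14\beta$.

## 7 Conclusion

At temperature $\beta$ and score scale $t$, smoothing preserves an $\Omega(\min\{1,t/(\beta\log|\mathcal R|)\})$ fraction of the exponent of every hard lower bound. Nested codes show that no larger order is possible, even when the smoothed layer must be exact on its score box.

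### Reproducibility statement

No result depends on numerical experiments. Appendices A–C contain all deferred proofs.

## A Proofs for Section 3

*Proof of Proposition 4.* (1) For $\min$, put all weight on a smallest input. For $\operatorname{softmin}_\gamma$, the weight $p=e^{-a/\gamma}/(e^{-a/\gamma}+e^{-b/\gamma})$ gives equality in (4) with $\gamma$ in place of $\beta$. The right side of (4) is nondecreasing in $\beta$, by the power-mean inequality.

(2) Let $p$ minimize $F(z)=za+(1-z)b+\Omega(z)$. If $p\in\{0,1\}$, using the same $p$ at $(a+x,b+y)$ proves (4). Otherwise, let $\mathrm{KL}$ be binary relative entropy. The function $\beta\,\mathrm{KL}(z\|p)-F(z)+F(p)$ is convex, and both it and its derivative vanish at $p$. It is therefore nonnegative, so

$$\min\nolimits_\Omega(a+x,b+y)\le F(p)+\min_{z\in[0,1]}\{zx+(1-z)y+\beta\,\mathrm{KL}(z\|p)\}.$$

The last minimum equals $-\beta\log(pe^{-x/\beta}+(1-p)e^{-y/\beta})$. □

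*Proof of Lemma 6.* *Output exponent.* For every $h\in\{\pm t/2\}^{X\times\Sigma}$, the vector $u^r+h$ lies in $B_t$ and has $r$ as an optimal word. Thus (3) and (5) give $\mathbb Ee^{-\langle\alpha-\chi_r,h\rangle}\le e^{t/5}$. Averaging over $h$ yields

$$\mathbb E\prod_j\cosh\big(\tfrac t2(\alpha-\chi_r)_j\big)\le e^{t/5}.$$

For integer $z$, the power series gives $\cosh(zt/2)\ge1+z^2(\cosh(t/2)-1)$. Consequently

$$\mathbb E\|\alpha-\chi_r\|_2^2\le\frac{e^{t/5}}{\cosh(t/2)-1}\le3e^{-3t/10}.\tag{12}$$

*Internal exponents.* Let $\alpha_v$ be the exponent of the tangent parse from $v$. Write $\bar\alpha_v$ for its mean and $V_v=\mathbb E\|\alpha_v-\bar\alpha_v\|_2^2$. Since $\hat\alpha_v=\hat\alpha_v^r$ is a nearest integer vector to the mean,

$$\mathbf 1[z\ne\hat\alpha_v]\le4\|z-\bar\alpha_v\|_2^2\qquad\text{for every integer vector }z.\tag{13}$$

Let $\epsilon_v$ be the probability that, in the parse from $v$, some occurrence of some node $w$ has exponent other than $\hat\alpha_w$. We show $\epsilon_v\le8V_v$ by induction. Both sides vanish at leaves.

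Let $v=a+b$, so that $V_v=V_a+V_b$. If $\hat\alpha_v=\hat\alpha_a+\hat\alpha_b$, then $\epsilon_v\le\epsilon_a+\epsilon_b\le8V_v$. Otherwise at least one of the three exponents always differs from its rounded mean. Then (13) gives $1\le4(V_v+V_a+V_b)=8V_v$.

Let $v$ be a choice gate. Then $V_v$ is the weighted average of $D_a=\mathbb E\|\alpha_a-\bar\alpha_v\|_2^2\ge V_a$ over its inputs $a$. Condition on choosing $a$. If $\hat\alpha_a=\hat\alpha_v$, the failure probability is $\epsilon_a\le8D_a$. Otherwise $\alpha_a$ always differs from one of these two vectors, so $1\le4V_a+4D_a\le8D_a$. Averaging over the inputs completes the induction.

At the output, both the variance and $\Pr(\alpha\ne\chi_r)$ are bounded by (12). The total failure probability is at most $(8+1)\cdot3e^{-3t/10}$. □

**Rules and derivations.** Put $f_v=C_v-C_v(0)$. A *rule* $P=(v,W,\alpha)$ has a head $v$, a set $W$ of at most two other nodes, and an exponent $\alpha\in\mathbb Z_{\ge0}^{X\times\Sigma}$. These nodes are literals or gates, so there are at most $|C|^3$ pairs $(v,W)$. Define

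$$g_P(u)=f_v(u)-\sum_{w\in W}f_w(u)-\langle\alpha,u\rangle,\qquad\kappa(P)=\sup_{u\in B_t}g_P(u).$$

The *cost* $\kappa(P)$ is nonnegative because $g_P(0)=0$.

A *derivation* is a finite rooted tree of rules in which $(v,W,\alpha)$ has one child with head $w$ for each $w\in W$. Unless stated otherwise, the head of its root is the output. Its exponent and cost are the sums over its rules.

**Lemma 14.** *If $C$ is $t$-accurate, a derivation with exponent $\alpha$ and cost $\kappa$ satisfies $t\,d_{\mathcal R}(\alpha)\le\kappa+t/5$. In particular, $\kappa<4t/5$ implies $\alpha=\chi_r$ for some $r\in\mathcal R$.*

*Proof.* The functions $g_P$ telescope to $C(u)-C(0)-\langle\alpha,u\rangle$. By (3), $\Phi_{\mathcal R}(u)-\langle\alpha,u\rangle\le\kappa+t/5$ on $B_t$. Apply Lemma 1. □

**Pieces.** In a good parse for $r$, call a node *visible* if it occurs with nonzero exponent. A visible node $v$ occurs only once: two occurrences would have disjoint subtrees and give $2\hat\alpha_v^r\le\chi_r$. The visible nodes form a rooted tree with $n$ literal leaves and at most two children per vertex.

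A *piece* is a pair $(v,W)$ in which $v$ is visible and $W$ consists of at most two incomparable visible proper descendants of $v$. We identify it with the rule of exponent $\hat\alpha_v^r-\sum_{w\in W}\hat\alpha_w^r$. Let $\pi_r(v,W)$ be the probability that the tangent parse at $u^r$ is good and has this piece.

To *cut* a parse, choose a set of visible nodes containing the output, and pair each chosen node with its topmost chosen proper descendants. We require every resulting pair to be a piece. These pieces form a derivation with exponent $\chi_r$.

**Lemma 15.** *If $C$ is $t$-accurate and a good parse for $r$ is cut into pieces $P_1,\dots,P_j$, the resulting derivation has cost at most*

$$t/5+\sum_{i=1}^j\log\big(1/\pi_r(P_i)\big).$$

*Proof.* Consider a piece $P=(v,W,\alpha)$. Let $\pi'$ be the probability that the tangent parse from $v$, stopped at $W$, has exponent $\alpha$ and exactly one hole at each $w\in W$.

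Generate the output parse in depth-first order. If it reaches $v$, the subparse at the first occurrence is a fresh tangent parse from $v$. Hence $\pi_r(P)\le\pi'$.

Keeping only this event in (5) gives $g_P(u)\le g_P(u^r)+\log(1/\pi_r(P))$ for every $u$. Finally,

$$\sum_i g_{P_i}(u^r)=C(u^r)-C(0)-\Phi_{\mathcal R}(u^r)\le t/5.\qquad\square$$

We choose cuts by the following *marking procedure*. Visit the visible tree with children before parents. Let $W(v)$ be the set of topmost marked proper descendants of $v$. If $|W(v)|=2$, mark $v$ as *branching*. Otherwise we may mark it as *heavy*, by a criterion specified in each application. At the end, mark the root.

**Lemma 16.** *The procedure always has $|W(v)|\le2$. If it makes at most $m$ heavy marks, where $m\ge1$, it cuts the parse into at most $2m$ pieces.*

*Proof.* A marked child contributes only itself to $W(v)$, and an unmarked child contributes at most one node. Before the last step, the marked nodes form a forest whose leaves are heavy. At most $m-1$ of its nodes have two children. The root adds at most one mark. □

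*Proof of Theorem 7.* Put $s=|C|\ge n$ and $\Lambda=3\log(2s)$. Note that

$$|\mathcal R|^{24\Lambda/t}=(2s)^{72\log|\mathcal R|/t}.$$

If $t<12\Lambda$, the enumeration bound $S_{\min}(\mathcal R)\le2n|\mathcal R|$ proves (6). Assume therefore that $t\ge12\Lambda>14$, and set

$$m=\min\{s,\lfloor t/(12\Lambda)\rfloor\},\qquad Z=|\mathcal R|^{1/m}.$$

By Lemma 6, all literals of every feasible word occur in $C$. Hence $|\mathcal R|\le2^s$, and

$$Z\le2\,|\mathcal R|^{24\Lambda/t}.\tag{14}$$

*Choosing parses.* Fix $r\in\mathcal R$. The probability of a good parse having some piece with $\pi_r<(2s)^{-3}$ is at most $s^3(2s)^{-3}=1/8$. By Lemma 6, some good parse $T_r$ has no such piece. By Lemma 15, every cutting of $T_r$ into at most $6m$ pieces has cost at most

$$t/5+6m\Lambda\le7t/10.\tag{15}$$

*Ranks.* The *rank* of a rule $(v,W,\alpha)$ is the number of exponents $\alpha'$ with $\kappa(v,W,\alpha')\le\kappa(v,W,\alpha)$. For a fixed pair $(v,W)$, at most $Z$ rules have rank at most $Z$.

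We claim that the ranks in a derivation of cost below $4t/5$ have product at most $|\mathcal R|$. Replace any of its exponents by alternatives of no greater cost. By Lemma 14, the total exponent remains that of a feasible word. Replacing just one exponent shows that its alternatives are partial assignments on the same coordinates. These coordinate sets are disjoint for different rules. Distinct simultaneous replacements therefore give distinct feasible words, proving the claim.

*Choosing cuts.* Run the marking procedure on $T_r$. Declare a nonbranching node $v$ heavy if $(v,W(v))$ has rank greater than $Z$ and fewer than $m$ heavy marks have been made. The cutting has at most $2m$ pieces, so (15) applies.

If $m$ heavy marks were made, the ranks would have product greater than $Z^m=|\mathcal R|$. The cap is thus never reached. It follows that $(a,W(a))$ has rank at most $Z$ for every unmarked node $a$.

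Now cut also at the visible children of all marked nodes. This gives a derivation $D_r$ with at most $6m$ rules. The piece at a marked gate has exponent zero, and the piece at a marked literal is that literal. Every other piece is $(a,W(a))$ for an unmarked $a$, so it has rank at most $Z$. The set $\mathcal P$ of rules used by all the $D_r$ therefore satisfies

$$|\mathcal P|\le s^3(Z+1).$$

Each of these rules has $\|\alpha\|_1\le n$.

*The hard network.* Give $P\in\mathcal P$ the integer cost $\kappa^\sharp(P)=\lceil120m\,\kappa(P)/t\rceil$. By (15), each $D_r$ has integer cost at most $84m+6m=90m$. Conversely, a derivation of integer cost at most $90m$ has true cost at most $3t/4$, so Lemma 14 applies. The exponents of such derivations over $\mathcal P$ are therefore exactly the vectors $\chi_r$, $r\in\mathcal R$.

For $0\le j\le90m$, let $H_{v,j}(u)$ be the minimum of $\langle\alpha,u\rangle$ over derivations from $v$ with rules in $\mathcal P$ and integer cost $j$. Omit $H_{v,j}$ if there are none. Then

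$$H_{v,j}=\min\Big\{\langle\alpha,u\rangle+\sum_{w\in W}H_{w,j_w}\ :\ P=(v,W,\alpha)\in\mathcal P,\ \ \kappa^\sharp(P)+\sum_{w\in W}j_w=j\Big\}.$$

This recursion is acyclic, because holes lie strictly below heads in $C$. It gives a pure network for $\min_jH_{\mathrm{out},j}=\Phi_{\mathcal R}$. Each rule accounts for $O(n+m^2)=O(s^2)$ nodes. The total size is $O(s^5Z)$, and (14) proves (6). □

## B Proof of the Finite-Scale Code Bound

*Proof of Theorem 10.* Assume $\rho\ge1$, since otherwise there is nothing to prove. For a word $c$, let $c_L$ be its restriction to $L$, padded with zeros.

*A weighted cover.* If $v$ is visible in a good parse for $c\in\mathcal C$, then $\hat\alpha_v^c$ encodes the restriction of $c$ to a set $L_v^c$. Put $\omega_v(c)=\pi_c(v,\varnothing)$ if this set is defined and $\lambda_{\mathcal C}(L_v^c)\ge\rho$. Put $\omega_v(c)=0$ otherwise.

The visible tree becomes a branch tree after deleting the initial unary chain and suppressing vertices of degree two. Each edge cut has some $L_v^c$ as one side. Every good parse thus contains a node with $\lambda_{\mathcal C}(L_v^c)\ge\rho$, and this node is not the output. By Lemma 6,

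$$\sum_v\omega_v(c)\ge1-27e^{-3t/10}\qquad(c\in\mathcal C).\tag{16}$$

*Types.* Fix $v$ and consider the codewords with $\omega_v(c)>0$. Define the additive map

$$\Gamma:\mathbb Z^{X\times\Sigma}\to\mathbb Z^X\times(\mathbb F_q^X/\mathcal C),\qquad\Gamma(e_{i,a})=(e_i,\ ae_i+\mathcal C).$$

It sends $\chi_c$ to $(\mathbf 1,0)$ for every codeword $c$. Call $\Gamma(\hat\alpha_v^c)$ the *type* of $c$. Two codewords $c,c'$ of the same type have the same set $L$ and satisfy $(c-c')_L\in\mathcal C$. Their difference lies in $\mathcal C_L\oplus\mathcal C_{X\setminus L}$. Each type therefore contains at most a $q^{-\rho}$ fraction of $\mathcal C$.

*Crossing two parses.* Let $c^*$ maximize $\omega_v$. Cutting a good parse for $c$ at the output and at $v$ gives two pieces, each of probability $\omega_v(c)$. By Lemma 15, their total cost is at most $t/5+2\log(1/\omega_v(c))$.

Join the outer rule for $c^*$ to the inner rule for $c$. Since costs are nonnegative, this derivation costs at most $2t/5+4\log(1/\omega_v(c))$. Write its exponent as

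$$\chi_{c^*}-\hat\alpha_v^{c^*}+\hat\alpha_v^c=\chi_{c'}+z(c),$$

where $c'\in\mathcal C$ minimizes $\|z(c)\|_1$. Lemma 14 gives $t\|z(c)\|_1\le3t/5+4\log(1/\omega_v(c))$. As $\|z(c)\|_1$ is an integer and $\omega_v(c)\le1$,

$$\omega_v(c)\le e^{-t\|z(c)\|_1/10}.$$

The type of $c$ equals $\Gamma(\hat\alpha_v^{c^*})+\Gamma(z(c))$, so it is determined by $z(c)$.

*Counting.* For uniform $c\in\mathcal C$ and any $\mu\ge1$, we obtain

$$(\mathbb E\,\omega_v(c))^\mu\le\mathbb E\,\omega_v(c)^\mu\le q^{-\rho}\sum_{z\in\mathbb Z^{qn}}e^{-\mu t\|z\|_1/10}=q^{-\rho}\coth(\mu t/20)^{qn}.$$

Averaging (16) over $c$ now gives

$$|C|\ge(1-27e^{-3t/10})\big(q^\rho\tanh(\mu t/20)^{qn}\big)^{1/\mu}.$$

We have $\tanh(\mu t/20)^{qn}\ge1-2qne^{-\mu t/10}$. The choice $\mu=\max\{1,10\log(4qn)/t\}$ makes this at least $1/2$ and proves (7).

If $e^{t/10}\ge4nq^{\rho+1}$, the choice $\mu=1$ gives $|C|\ge q^\rho-\frac12-\frac{27}{64}>q^\rho-1$. Since $|C|$ is an integer, $|C|\ge q^\rho$. □

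## C The Matching Family

*Proof of Lemma 11.* Let $\mathcal C_0$ be the row space of a uniform binary $d\times k$ matrix $G$, where $d=\lfloor k/8\rfloor$. Fix a column set $L$ with $|L|\ge k/4$. If $\operatorname{rank}G_L\le d-9$, then nine independent vectors annihilate $G_L$. This has probability at most $2^{9d-9|L|}\le2^{-9k/8}$. The probability that $\mathcal C_0$ contains a word of weight one is at most $k2^{d-k}$.

For large $k$, a union bound gives a matrix avoiding all these events. For $k/4\le|L|\le3k/4$ it satisfies

$$\lambda_{\mathcal C_0}(L)=\operatorname{rank}G_L+\operatorname{rank}G_{[k]\setminus L}-\operatorname{rank}G\ge d-16\ge k/10.$$

At most $2^{\ell+n/100}$ nonzero cosets of $\mathcal C$ have fewer than $J$ bad blocks. A uniform linear map $\mathbb F_2^n/\mathcal C\to\mathbb F_2^{\lfloor n/40\rfloor}$ annihilates each with probability $2^{-\lfloor n/40\rfloor}$. For large $k$, some map annihilates none. Let $\mathcal D$ be the preimage of its kernel. A word of weight one has exactly one bad block, and $1<J$, so it lies outside $\mathcal D$. □

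*Proof of the lower bound in Theorem 12.* Let a pure network of size $s$ compute $\Phi_{\mathcal R}$ everywhere.

*Scopes.* The network is the minimum of the affine forms of its output parses. Lemma 1, with $t\to\infty$, shows that every output exponent is $\chi_r$ for some $r\in\mathcal R$. Every such $\chi_r$ occurs, since $\Phi_{\mathcal R}$ has that slope on an open set.

If $v$ occurs in an output parse, substituting any other parse from $v$ gives another output parse. All parses from $v$ therefore use the same coordinate set $S(v)$, each coordinate once. Nodes with nonempty scope occur at most once in an output parse. They form a visible tree, to which the marking procedure applies.

*Skeletons.* Choose one output parse for each $c\in\mathcal C$. Declare a nonbranching node heavy if its piece contains at least $k/32$ literals. Heavy pieces have disjoint coordinate sets, so there are at most $32\ell$ of them. Lemma 16 gives at most $64\ell$ pieces. Each has at most $k/16$ literals, because an unmarked child contributes fewer than $k/32$.

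Call the resulting set of pairs $(v,W)$ the *skeleton* of $c$. There are at most $s^{192\ell}$ skeletons. A skeleton determines a partition of $X$ into the sets $S(v)\setminus\bigcup_{w\in W}S(w)$. Pieces from two parses with the same skeleton can be exchanged freely. Thus, if $c,c'$ share a skeleton and $L$ is a union of its parts,

$$c+(c+c')_L\in\mathcal R.\tag{17}$$

*A cut through many blocks.* Fix a skeleton, and put each part in $L$ independently with probability $1/2$. The size of the intersection of $L$ with a block has mean $k/2$ and variance at most $\frac14\cdot\frac{k}{16}\cdot k$. By Chebyshev's inequality, it lies in $[k/4,3k/4]$ with probability at least $3/4$. Some $L$ therefore has this property in at least $3\ell/4$ blocks. Since $\lambda$ is additive over direct sums, $\lambda_{\mathcal C}(L)\ge3n/40$.

*Counting.* For this $L$, put

$$U_0=\{z\in\mathcal C:z_L\in\mathcal C\}\ \subseteq\ U_1=\{z\in\mathcal C:z_L\in\mathcal D\}.$$

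Within $\mathcal C$, the codimension of $U_0$ is $\lambda_{\mathcal C}(L)$, and that of $U_1$ is at most $n/40$. Hence $|U_0|/|U_1|\le2^{-n/20}$.

Suppose $c,c'$ have this skeleton and $c+c'\in U_1$. The word in (17) lies in $\mathcal D\cap\mathcal R=\mathcal C$, so $c+c'\in U_0$. Within each coset of $U_1$, the codewords with this skeleton thus occupy at most one coset of $U_0$. They form at most a $2^{-n/20}$ fraction of $\mathcal C$. Consequently $s^{192\ell}\ge2^{n/20}$, which gives $s\ge2^{k/3840}$. □

*Proof of Proposition 9.* Use $\mathcal R_{k,200}$, and let $Q$ be the least power of two with $Q\ge2k$. In (11), replace $T_j$ by the arithmetic mean of the values $\Phi_{\mathcal K_y}(u^{(j)})$. This mean lies between $b_j$ and $\Phi_{\mathcal C_0}(u^{(j)})$, and it is at least $b_j+\sigma/2$ on a bad block. Since $J=2$, the argument for Theorem 12 shows that the averaged network is exact. It remains to simulate its $O(n)$ binary averages.

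Let $A,B\in[-nt,nt]$. Put $M=\lceil6nt/\varepsilon\rceil$ and $\vartheta=\pi/(3M)$. For all $i$, set $h^{(i)}_{-M}=A$ and $h^{(i)}_M=B$. For $|j|<M$, define

$$h_j^{(0)}=\min(A,B),\qquad h_j^{(i+1)}=\psi_\varepsilon\big(h_{j-1}^{(i)},h_{j+1}^{(i)}\big).$$

Let $l_j$ interpolate linearly between $A$ and $B$, and put

$$g_j^{(i)}=l_j-2|A-B|(\cos\vartheta)^i\cos(j\vartheta).$$

Since $\cos(j\vartheta)\ge1/2$, the inequalities $g\le h\le l$ hold initially and at both endpoints. Adjacent entries of $g^{(i)}$ differ by at most $3|A-B|/M\le\varepsilon$. Thus $\psi_\varepsilon$ acts on $g_{j-1}^{(i)},g_{j+1}^{(i)}$ as their average, which is $g_j^{(i+1)}$. The gate is monotone and never exceeds the average, so induction gives $g^{(i)}\le h^{(i)}\le l$ for all $i$.

Hence $h_0^{(i)}$ is within $4nt(\cos\vartheta)^i$ of $(A+B)/2$. It also lies between $A$ and $B$, so these simulations can be composed. Errors add over the $\log_2Q$ levels and the $200$ blocks. Taking $i=O(M^2\log n)$ makes the total error at most $t/10$. The resulting size is $O(n^3+nM^3\log n)$. □
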